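# The price of hindsight in privacy-preserving tracking

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the panda tracking problem, the set of a target's possible present locations must fit inside a ball of diameter $r_t$ and must contain a ball of diameter $r_p$. Since the adversary reads the robot's entire record, we ask what can be promised about the target's past. We require every translation-equivariant summary of $m$ past positions, such as one of those positions or a weighted mean, to satisfy the privacy bound forever. Our results concern sensors that divide space into finitely many convex cells. On the line, the requirement follows from the usual privacy condition. In the plane it does not: a strategy can protect the present while later readings reveal the past with exponentially increasing precision. In every dimension $n\ge2$, the requirement forces $r_t\ge\sqrt m\,r_p/(4n)$, however many outputs the sensor has. We match this rate in the plane. For a freely placed quadrant sensor, a target moving at most $\delta/2$ per step, and an initial disk of diameter $r_p$, the best tracking bound is $\Theta(\delta+\sqrt m\,r_p)$, with absolute (though very large) constants. Thus a planar tracker can hide each past position forever, but it cannot hide all averages of past positions.

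## I. INTRODUCTION

A robot's measurements can become more revealing with age. A reading that disclosed little when it was taken may disclose a great deal once it is combined with the readings that follow. Old information is also worth having. Someone who learns where an animal slept last week, or the average of the places where it fed, knows where to wait for it.

We study this issue in the panda tracking problem of O'Kane (2008), following the treatment of Zhang and Shell (2018). A robot must know roughly where a panda is. A poacher sees everything the robot sees, so the robot must never know the location too precisely. Both demands are placed on the set of locations the panda could occupy *now*, although the poacher holds the whole history and can reason backward as well as forward. Does a strategy that protects the present also protect the past? If not, does any strategy do so, and at what cost in tracking precision?

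The answers depend on the dimension. On the line, the privacy guarantee for the present extends automatically to every past position and every average of past positions (Theorem 1). In the plane, a strategy that meets both of the original demands can leak one further bit of precision about an old position at every step (Example 1).

Some leakage is unavoidable. In two or more dimensions, any tracker with convex sensing cells has a history on which some weighted mean of $m$ positions is confined to a slab of width $O(r_t/\sqrt m)$, with a constant depending on the dimension (Theorem 2). In the plane this is the whole cost, up to an absolute factor. A robot that can place O'Kane's quadrant sensor freely, starting from a disk, can protect all translation-equivariant summaries of $m$ positions for all time (Theorem 3 and Corollary 1). The square root appears even though the model contains no randomness.

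## II. RELATED WORK

O'Kane (2008) posed the planar problem and proposed a strategy for it. Zhang and Shell (2018) analyzed the one-dimensional version as a function of its parameters, and transferred an obstruction to tracking to higher dimensions. Their privacy condition concerns the current position. Other set-based approaches perturb the data that are released, using differential privacy (Dawoud et al., 2023) or the volume of the adversary's uncertainty set (Weng and Nekouei, 2025) as the criterion. Perturbation is not available here, because the poacher sees the raw readings.

The distinction between present and past secrets is well established elsewhere. Set-valued estimation of past states goes back at least to Bertsekas and Rhodes (1971). For discrete event systems the distinction separates current-state from infinite-step opacity (Saboori and Hadjicostis, 2012), and Yin and Zamani (2019) develop both notions for metric systems. Molloy and Nair (2021) control a stochastic system so as to increase the entropy of its smoothed trajectory. Shrivastava et al. (2006) study the opposite goal, reconstructing a trajectory from binary sensors. To our knowledge, no earlier work determines how much tracking precision must be given up to protect the past in the panda model.

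We borrow two ideas. The lower bound follows a multiplier along an extremal path, as in optimal control with state constraints, and bounds its length as in the perceptron convergence proof (Novikoff, 1962). The strategy orients its sensor by a backlash rule, the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989). The resulting law resembles square-root composition in differential privacy (Dwork et al., 2010), although that result is not used.

## III. FORMULATING PRIVACY IN HINDSIGHT

Write $B$ for the closed unit ball of $\mathbb R^n$. The parameters $r_p$, $r_t$ and $\delta$ are positive.

*Target motion model:* The panda starts at a point $x_0$ of a known compact convex set $\eta_0$. Its path satisfies $|x_k-x_{k-1}|\le\delta/2$.

*Sensor model:* At each stage $k\ge1$ the robot covers $\mathbb R^n$ by finitely many closed convex *cells* with nonempty, pairwise disjoint interiors. The sensor reports a cell $y_k$ containing $x_k$; on a common boundary, any such cell may be reported. We call this a *convex sensor*. A *strategy* chooses the cells as a function of the earlier reports. The *quadrant sensor* is the planar case in which the cells are the quadrants of two perpendicular lines. As in Zhang and Shell (2018), the robot may place its sensor anywhere at each stage.

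A path is *consistent* with reports $y_1,\dots,y_T$ if it obeys the motion model and $x_k\in y_k$ for each $k$. A *history* is a sequence of reports that has a consistent path. The endpoints of the consistent paths form the *I-state*
$$\eta_T=\left(\eta_{T-1}+\tfrac\delta2B\right)\cap y_T .$$
We call $\eta_{T-1}+\frac\delta2B$ the *prior*.

*Information stipulation:* The two usual conditions must hold after every history.

1) *Privacy Preserving Condition (PPC):* the I-state contains a ball of diameter $r_p$.
2) *Target Tracking Condition (TTC):* the I-state lies in a ball of diameter $r_t$.

We now let the poacher ask about the past.

**Definition 1.** A *summary* of $m$ positions is a map $f:(\mathbb R^n)^m\to\mathbb R^n$ such that $f(z_1+a,\dots,z_m+a)=f(z_1,\dots,z_m)+a$ for all $a$.

Examples are any one of the positions, their *plain mean* $\frac1m\sum z_i$, and the center of their smallest enclosing ball. Another is the least-squares *weighted mean* $(\sum W_i)^{-1}\sum W_iz_i$, where the $W_i$ are symmetric positive definite matrices.

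**Definition 2.** A strategy *hides* a summary $f$ if, for every history of any length $T$ and all stages $k_1,\dots,k_m\in\{0,\dots,T\}$, the set
$$\{f(x_{k_1},\dots,x_{k_m}) : x\text{ is consistent with the history}\}$$
contains a ball of diameter $r_p$. It satisfies the *Hindsight Privacy Condition* $\mathrm{HPC}_m$ if it hides every summary of $m$ positions.

Stages may repeat, so hiding the plain mean already implies PPC. The condition $\mathrm{HPC}_1$ says that each past position stays private forever. The poacher chooses the stages after seeing the history.

We will use one sufficient condition. The set in Definition 2 contains the required ball, for every summary, if there are consistent paths $x^a$, one for each vector $a$ with $|a|\le r_p/2$, such that
$$x^a_k-a\ \text{ is independent of }a\text{ for each }k\in\{k_1,\dots,k_m\}.\tag{1}$$

## IV. WHAT HINDSIGHT REVEALS

### A. Roadmap of technical results

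We first show that (1) comes for free on the line, and that even $\mathrm{HPC}_1$ does not come for free in the plane. Lemma 1 then constructs a history that is revealing for any given strategy, and Theorem 2 turns it into a lower bound. Section V contains the matching strategy. There, Lemmas 2–4 show that the strategy is well defined and tracks the panda, and Lemmas 5 and 6 construct the paths required by (1).

### B. The line and the plane differ

**Theorem 1.** *(Hindsight is free on the line) For $n=1$, every convex-sensor strategy that satisfies PPC satisfies $\mathrm{HPC}_m$ for all $m$.*

*Proof:* Fix a history of length $T$. Let $J_k$ be the interval $\eta_k$ shortened by $r_p/2$ at each end, which is nonempty by PPC. Since $\eta_k\subseteq\eta_{k-1}+[-\frac\delta2,\frac\delta2]$, comparing endpoints gives $J_k\subseteq J_{k-1}+[-\frac\delta2,\frac\delta2]$. Working backward from any point of $J_T$, we obtain a path $\gamma$ that obeys the speed limit and has $\gamma_k\in J_k$ for all $k$. The paths $x^a=\gamma+a$ are consistent and satisfy (1) at every stage. ∎

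**Example 1.** *In the plane there is a quadrant-sensor strategy that satisfies PPC and TTC, and has an infinite run whose first $T$ reports locate $x_k$ to within $2^{k+2-T}$ for all $1\le k<T$.*

Take $\delta=2$ and $r_p=1/8$. Let $e_k$ be the unit vector at angle $(-1)^k\pi/6$, and put
$$z_k=e_1+\dots+e_k,\qquad \nu_k=(e_{k+1}-2e_k)/\sqrt3 .$$
Each $\nu_k$ is a unit vector. Let $\eta_0$ be the disk of diameter $1$ with outer normal $e_1$ at its boundary point $z_0=0$. At stage $k$ the robot places one axis of its sensor through $z_k$, perpendicular to $\nu_k$, and the other axis outside the prior. It continues as long as the reported side is $\{x:\langle\nu_k,z_k-x\rangle\ge0\}$.

The path $z$ is consistent with this run. For any consistent path $x$, put $v_k=z_k-x_k$ and $L_k=\langle e_k,v_k\rangle$. Then $L_1\ge0$, and the speed limit gives
$$L_{k+1}\ge\langle e_{k+1},v_k\rangle=2L_k+\sqrt3\langle\nu_k,v_k\rangle\ge2L_k .$$
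The inequalities $L_k\ge0$ and $\langle\nu_k,v_k\rangle\ge0$ confine $v_k$ to the directions $[30^\circ,60^\circ]$ for odd $k$ and $[-60^\circ,-30^\circ]$ for even $k$. Since $|v_1|\le3$ and $|v_k-v_{k-1}|\le2$, it follows that $|v_k|\le3$ always. Hence the I-states are bounded, $L_T\le3/2$, and
$$|v_k|\le\tfrac2{\sqrt3}\langle e_{k+1},v_k\rangle\le\tfrac2{\sqrt3}\,2^{k+1-T}L_T\le2^{k+2-T}.$$

The prior at stage $k$ contains the unit disk about $z_{k-1}$, whose center is at distance $\sqrt3/2$ from the cutting axis. So either report leaves a disk of diameter $1/8$. If the other side is ever reported, the robot lets the I-state grow for one stage and then switches to the strategy of Theorem 3 with $m=1$. Thus PPC and TTC hold on every history, for a suitable constant $r_t$.

### C. A limit that holds for every convex sensor

In Example 1 the panda runs at full speed and turns only on the boundaries of cells. Every tracker allows paths of this kind, and they constrain all other consistent paths.

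**Lemma 1.** *Let $n\ge2$, and let a convex-sensor strategy satisfy PPC and TTC. For every $N\ge1$ there are a history, a consistent path $z$, stages $k_1<\dots<k_N$ and unit vectors $\nu_1,\dots,\nu_N$ such that every consistent path $x$ satisfies*
$$\sum_{i=1}^N\left|\langle\nu_i,z_{k_i}-x_{k_i}\rangle\right|\le2\sqrt N\,r_t .$$

*Proof:* Call a point *shared* at a stage if it lies in two cells. A connected set with no shared point lies in a single cell. Write $v_k=z_k-x_k$ and $D_i=\langle\nu_i,v_{k_i}\rangle$. We build the history together with nonzero vectors $p_i$ such that, for every consistent $x$,
$$D_i\ge0,\qquad\langle p_i,v_{k_i}\rangle\ge\sum_{j<i}D_j,\qquad\langle p_i,\nu_i\rangle\le0,\qquad|p_i|^2\le4i-3.\tag{2}$$

The point $z_{k_i}$ will always be shared. Two cells containing it are then separated by a hyperplane through it. Given $p_i$, we choose the unit normal $\nu_i$ of this hyperplane so that $\langle p_i,\nu_i\rangle\le0$, and report the cell on which $D_i\ge0$.

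To begin, note that the boundary of the prior is connected. As long as it has no shared point, one cell contains it, and hence contains the whole prior; we report that cell. The I-state grows meanwhile, so by TTC a shared boundary point appears at some stage $k_1$. Let $z$ be a consistent path to that point, and let $p_1$ be an outer unit normal of the prior there. This gives (2) for $i=1$.

Suppose (2) holds for $i$. The vectors $p_i$ and $\nu_i$ are linearly independent. Otherwise $p_i$ would be a negative multiple of $\nu_i$, and (2) would place $\eta_{k_i}$ in a hyperplane, contrary to PPC. Therefore the arcs
$$A_t=\left\{z_{k_i}+\frac{t\delta}2\,\frac{p_i+\beta\nu_i}{|p_i+\beta\nu_i|}:1\le\beta\le2\right\},\qquad t=1,2,\dots,$$
have diameters tending to infinity. As long as $A_t$ has no shared point at stage $k_i+t$, report the cell containing it, so that $A_t\subseteq\eta_{k_i+t}$. By TTC a shared point eventually appears, at a stage we call $k_{i+1}$.

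Let $\beta$ be the parameter of that point and put $p_{i+1}=p_i+\beta\nu_i$. Extend $z$ at full speed in the direction of $p_{i+1}$. No path advances faster in this direction, so
$$\langle p_{i+1},v_{k_{i+1}}\rangle\ge\langle p_{i+1},v_{k_i}\rangle\ge\sum_{j<i}D_j+\beta D_i\ge\sum_{j\le i}D_j .$$
Also $|p_{i+1}|^2\le|p_i|^2+4$, because $\langle p_i,\nu_i\rangle\le0$. This gives (2) for $i+1$.

Finally, $\sum_{j\le N}D_j\le\langle p_N+\nu_N,v_{k_N}\rangle\le\sqrt{4N-2}\;r_t$. ∎

This history does not depend on how a tie is resolved. By PPC all its I-states have interior, so working backward from an interior point of the last one gives a path that is interior to every reported cell.

**Theorem 2.** *(Averages cannot all be hidden) Let $n\ge2$, and let a convex-sensor strategy satisfy TTC.*

1) *If it hides every weighted mean of $m$ positions, then $r_t\ge\sqrt m\,r_p/(4n)$. In particular, this holds under $\mathrm{HPC}_m$.*
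2) *If $n=2$ and it hides the plain mean of $m$ positions, then $r_t\ge m^{1/3}r_p/9$.*

*Proof:* Either hypothesis implies PPC, so Lemma 1 applies. Put $d_i=z_{k_i}-x_{k_i}$, and note that $|d_i|\le r_t$.

For the first part, take $N=m$. The matrix $\sum\nu_i\nu_i^{\mathsf T}$ has trace $m$, so it has a unit eigenvector $w$ with eigenvalue $\Lambda\ge m/n$. For $t>0$, let $f$ be the weighted mean with $W_i=\nu_i\nu_i^{\mathsf T}+tI$, applied at stages $k_1,\dots,k_m$. Then
$$|\langle w,f(z)-f(x)\rangle|=\frac{\left|\sum_i\big(\langle w,\nu_i\rangle\langle\nu_i,d_i\rangle+t\langle w,d_i\rangle\big)\right|}{\Lambda+mt}\le n\left(\frac2{\sqrt m}+t\right)r_t .$$
The possible values of $f$ thus lie in a slab of twice this width, which must be at least $r_p$. Let $t\to0$.

For the second part, take $N=mJ$ with $J=\lceil m^{1/3}\rceil$. By the pigeonhole principle there are a unit vector $w$ and a set $A$ of $m$ indices such that, for each $i\in A$, one of $\pm\nu_i$ is within $\pi/(2J)$ of $w$. Hence
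$$\Big|\Big\langle w,\frac1m\sum_{i\in A}d_i\Big\rangle\Big|\le\frac{2\sqrt{mJ}}m\,r_t+\frac{\pi}{2J}\,r_t\le\Big(2\sqrt2+\frac\pi2\Big)m^{-1/3}r_t .$$
The plain mean over these stages lies in a strip of width at most $9m^{-1/3}r_t$. ∎

## V. A PLANAR STRATEGY THAT PROTECTS THE PAST

The leak in Example 1 comes from cuts that meet the boundary of the prior obliquely. Our strategy cuts the advancing boundary almost along its normals. A decoy can then follow any extreme path at a bounded distance behind it, without crossing the cuts.

We also let the direction of the cuts trail the normal by a small angle $\varepsilon$. Each turn of the panda then gives the decoy a short cut, and a sideways step of order $\varepsilon$ costs the decoy only order $\varepsilon^2$ in distance. A bounded lag therefore pays for order $\varepsilon^{-2}$ sideways steps, which is the source of the square root.

Throughout this section $n=2$, and $\eta_0$ is a compact convex set that is a union of disks of diameter $r_p$.

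### A. Units and guide lines

The quadrant sensor is used in two ways. To *idle*, the robot puts the whole prior inside one open quadrant. To *cut* along a line, it puts one axis on that line and the other outside the prior. Consistent paths always lie in the prior, so idling imposes no constraint on them, and a cut imposes one closed half-plane.

Fix
$$\tau=2^{40},\qquad\varepsilon=\frac1{10\tau\sqrt m}.$$
A *beat* is the least number of stages for which the distance $h$ that the panda can cover is at least $\max\{15r_p/\varepsilon,\ \operatorname{diam}\eta_0\}$. Thus
$$h\le\delta/2+150\tau\sqrt m\,r_p+\operatorname{diam}\eta_0 .\tag{3}$$
The robot cuts only at the ends of beats. We take $h$ as the unit of length, so that $\rho:=r_p/2\le\varepsilon/30$.

Let $F$ be a compact convex set of diameter at most $\tau/100$, and let $K=F+\tau B$. Each $X\in\partial K$ has a unique outer unit normal $e(X)$, which varies continuously; write $\theta(X)$ for its angle. The point $X^i=X+i\,e(X)$ lies on the boundary of $K+iB$ and has the same normal. An arc of $\partial K$ along which the normal turns through $\omega$ has length between $\tau\omega$ and $\tau\omega+\pi\tau/100$, since the perimeter of $F$ is at most $\pi\tau/100$.

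A *tilt* is a 1-Lipschitz function $g$ from the circle of angles to $[-\varepsilon,\varepsilon]$. The *guide direction* $u(X)$ is the unit vector at angle $\theta(X)-g(\theta(X))$. The *guide line of $X$ at time $i$* passes through $X^i$ parallel to $u(X)$. We write $u^\perp$ for $u$ rotated counterclockwise by $\pi/2$.

**Lemma 2.** *Let an arc of $\partial K$ run from $X$ to $Y$, with length $l$ and turning angle $\omega\le5\pi/6$. For $i\ge0$ and $0\le s\le\tau/30$, the point $Y^i-s\,u(Y)$ is at distance at least $l/10$ from the guide line of $X$ at time $i$. It lies on the side of $u(X)^\perp$ if the arc is counterclockwise, and on the other side if the arc is clockwise.*

*Proof:* By reflection we may assume that the arc is counterclockwise. We claim that $\langle u(X)^\perp,Y^i-X^i\rangle\ge l/6$.

If $\omega\le1$, the corresponding arc of $\partial(K+iB)$ has length at least $l$, and its tangent stays within angle $1+\varepsilon$ of $u(X)^\perp$. The inner product is then at least $l/2$.

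If $\omega>1$, write $Y^i-X^i=(\tau+i)(e(Y)-e(X))+v$, where $|v|\le\tau/100$. The inner product is at least $(\tau+i)(\frac12-2\varepsilon)-\tau/100\ge0.48\tau$, whereas $l\le2.65\tau$. This proves the claim.

The guide direction turns through at most $2\omega\le2l/\tau$. Hence $s\,|\langle u(X)^\perp,u(Y)\rangle|\le l/15$, and $l/6-l/15=l/10$. ∎

### B. The strategy

The robot works in rounds. A round begins with an I-state $F$ of diameter at most $\tau/100$ and a tilt $g$. Initially $F=\eta_0$ and $g=0$.

The round opens with a *silence* of $\tau$ beats, after which the prior is $K=F+\tau B$. A *burst* of cuts follows, one beat apart, at times numbered $0,\dots,30$. Let $H_i$ be the half-plane reported at time $i$.

1) *Time 0.* Cut along a *two-sided* guide line, meaning a line that is the time-0 guide line of both points where it meets $\partial K$. Lemma 4 will provide one. Retain the arc $\partial K\cap H_0$, whose turning angle is within $2\varepsilon$ of $\pi$.

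2) *Time 1.* Split the retained arc into two arcs of equal turning angle, and cut along the time-1 guide line of the splitting point. By Lemma 2 the two arcs, advanced to time 1, lie on opposite sides of this line. Retain the one on the reported side and call it $Q$. Its turning angle is within $\varepsilon$ of $\pi/2$, so its length is between $\tau$ and $2\tau$.

3) *Times 2 to 20.* Continue in the same way, but split into arcs of equal length. The final arc $\Gamma$ has length $\sigma\in[2^{21},2^{22}]$. Let $M$ be its midpoint and $u_M=u(M)$. The *axis* is the line through $M$ parallel to $u_M$, and its point $M-su_M$ has *depth* $s$.

4) *Times 21 to 30.* Start with the set $P=K\cap H_0\cap\dots\cap H_{20}$. Cut perpendicular to $u_M$, halfway along the extent of the current set in that direction, and replace the set by its reported part. After these ten *cross cuts*, call the set $P'$.

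The cuts at times $0,\dots,20$ are made at distinct *cut points* of $Q$; for time 0 we use the end of the line that bounds $Q$. These points lie at multiples of $\sigma$ along $Q$. They include both ends of $Q$ and both ends of $\Gamma$, and $\Gamma$ is on the retained side of each.

The next round uses the new I-state $F'$ and a new tilt $g'$. Call the burst *outer* if every cross cut reported the side toward which $u_M$ points. If the burst is not outer, set $g'=0$. If it is outer, let $[\theta_1,\theta_2]$ be the range of normal angles on $\Gamma$, and set
$$g'(\theta)=\begin{cases}\max\{-\varepsilon,\ g(\theta_1)+\theta-\theta_1\},&\theta_1-2\le\theta\le\theta_1,\\ g(\theta),&\theta_1\le\theta\le\theta_2,\\ \min\{\varepsilon,\ g(\theta_2)+\theta-\theta_2\},&\theta_2\le\theta\le\theta_2+2.\end{cases}\tag{4}$$
Put $g'=0$ at the angle of $-u_M$, and interpolate linearly over the two remaining intervals. Each has length greater than $1$, so $g'$ is a tilt. Formula (4) is the backlash rule: beyond an end of $\Gamma$, the guide direction stays fixed until the normal is $\varepsilon$ ahead of it, and then follows the normal.

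### C. The geometry of a burst

A *burst path* is a sequence $\xi_0,\dots,\xi_{30}$ with $\xi_0\in K$, $\xi_i\in H_i$ and $|\xi_i-\xi_{i-1}|\le1$. The endpoints of burst paths form $F'$. Constant paths show that $P'\subseteq F'$.

**Lemma 3.** *Every burst has the following properties.*

1) *For $\sigma\le s\le\tau/30$, the disk of radius $\sigma/30$ about $M-su_M$ lies in $P$. Every cross cut meets the axis at depth at least $2\sigma$.*
2) *$P'$ contains a disk of radius $30$, and $\operatorname{diam}F'\le\tau/100$.*
3) *Suppose a burst path starts within distance $4$ of a point $X\in\partial K$. Then $X$ is within arc length $640$ of $\Gamma$, and the burst is outer. The whole path lies more than $4$ inside every $H_i$, except possibly the half-plane of the cut at the end of $\Gamma$ nearer to $X$.*

*Proof:* 1) Every cut point is at arc length at least $\sigma/2$ from $M$. By Lemma 2, for $0\le s\le\tau/30$ the point $M-su_M$ lies at least $\sigma/20-30\ge\sigma/30$ inside each of $H_0,\dots,H_{20}$. Also $K$ contains the disk of radius $s$ about $M-se(M)$, and hence the disk of radius $s(1-\varepsilon)$ about $M-su_M$. This proves the first statement, and shows that the extent of $P$ along $u_M$ is at least $\tau/30$.

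For $z\in K$ we have $\langle u_M,z-M\rangle\le\varepsilon|z-M|\le1$. So every cross cut has depth at least $2^{-10}\tau/30-1\ge2\sigma$.

2) When a convex set is cut halfway along its extent, each part contains a copy of the set scaled by $\frac12$. Therefore $P'$ contains a disk of radius $2^{-10}\sigma/30\ge30$. Call its center $o$.

The guide lines used at the ends of $\Gamma$ pass within $\sigma/2+30$ of $M$, and make angles of at most $\sigma/\tau$ with the axis. Since $\operatorname{diam}K\le3\tau$, the set $P$ lies within $4\sigma$ of the axis. Thus $\operatorname{diam}P'\le3\cdot2^{-10}\tau+8\sigma\le\tau/200$.

Any convex set $S$ containing $o+30B$ satisfies $S+30B\subseteq o+2(S-o)$. Every point of $F'$ is within $30$ of $K$ and of each $H_i$. Hence $F'\subseteq o+2(P'-o)$, which gives the bound on its diameter.

3) We have $|\xi_j-X^i|\le64$ for all $i,j\in\{0,\dots,30\}$. Suppose $X$ lies beyond the cut point of time $i$, on the discarded side, along an arc of length $l$ and turning angle at most $5\pi/6$. Lemma 2 puts $X^i$ at least $l/10$ outside $H_i$, so $l\le640$.

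Every point of $\partial K\setminus Q$ lies beyond an end of $Q$ along such an arc. So $X$ is within $640$ of $Q$. The same argument at the ends of $\Gamma$ then puts $X$ within $640$ of $\Gamma$.

Apart from the nearer end of $\Gamma$, each cut point is at arc length at least $\sigma/2$ from $X$ and has $X$ on its retained side. By Lemma 2 the path lies at least $\sigma/20-64>4$ inside the corresponding half-plane. Finally, the path stays within $\sigma$ of $M$. By part 1 it lies at least $\sigma$ beyond every cross cut in the direction $u_M$. ∎

**Lemma 4.** *A two-sided guide line exists in every round.*

*Proof:* If the tilt is zero, take the line of a longest chord of the prior, which is normal to the boundary at both ends. Otherwise the preceding burst was outer. Using the notation of that burst, we need a two-sided guide line of $K'=F'+\tau B$ for the tilt $g'$.

By Lemmas 2 and 3, the sequence $M^0,\dots,M^{30}$ is a burst path. Since $F'\subseteq K+30B$, the vector $e(M)$ is an outer normal of $F'$ at $M^{30}$. So $M+(30+\tau)e(M)$ lies on $\partial K'$, and by (4) its guide direction is $u_M$. Its time-0 guide line $\ell$ is parallel to the axis, at distance at most $(30+\tau)\varepsilon\le1$.

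The last cross cut has depth between $2\sigma$ and $3\cdot2^{-10}\tau$. By part 1 of Lemma 3, $\ell$ meets that cut at a point $y\in P$, and so $y\in P'\subseteq F'$. All of $F'$ lies on the $u_M$ side of that cut. Hence $y-\tau u_M$ lies on $\partial K'$ and has normal $-u_M$. The tilt $g'$ vanishes at that angle, so $\ell$ is also the guide line of this point. ∎

The strategy is therefore defined forever. During a round every I-state lies in $F+(\tau+30)B$, and so in a disk of diameter $3\tau$.

### D. Decoy paths

Fix a history made of complete rounds, and *mark* at most $2m$ of its bursts. A *family* up to a given time is a collection of consistent paths $x^a$, $|a|\le\rho$, with three properties:

- The paths depend affinely on $a$.
- Each path moves uniformly during each silence and during each beat.
- At the initial stage, and throughout every marked burst completed so far, $x^a-a$ is independent of $a$.

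An *offset* is an affine map $d:\rho B\to\mathbb R^2$, and $\|d\|=\max|d(a)|$. We say that $z+d$ is *attained* at a given time if some family ends at the points $z+d(a)$. At the start of a burst we disregard its time-0 report. The maps attained at any one time form a compact convex set, since families are bounded and are defined by closed convex constraints.

Let $\chi_j=1$ if burst $j$ or burst $j+1$ is marked, and $\chi_j=0$ otherwise. Define the *lags*
$$\lambda_1=1,\qquad\lambda_{j+1}=\lambda_j+\chi_j\varepsilon^2 .$$
Then $1\le\lambda_j\le1+4m\varepsilon^2\le2$.

A *standard offset* for burst $j$ along a unit vector $u$ is
$$d(a)=-\big(\lambda_j-\langle a,u\rangle\big)u+b(a)\,u^\perp.\tag{5}$$
Here $b=0$ if the burst is unmarked. If it is marked, $b(a)=\langle a,u^\perp\rangle\pm\rho$, with either sign. In that case $d(a)-a$ is constant, and $b$ is everywhere nonnegative or everywhere nonpositive, according to the sign chosen. In all cases $|b|\le2\rho$ and $\|d\|\le3$.

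We propagate two statements. Statement $\mathbf S_j$ concerns the start of burst $j$, and has two parts.

1) For every $X\in\partial K$ and every standard offset $d$ for burst $j$ along $u(X)$, the map $X+d$ is attained.
2) For every $z\in K$ at distance at least $4$ from $\partial K$, and every offset with $\|d\|\le\frac12$, the map $z+d$ is attained.

Statement $\mathbf E_j$ concerns the end of burst $j$. For all but at most two unit vectors $e$, and every $z$ maximizing $\langle e,\cdot\rangle$ on $F'$, some map $z+d$ is attained with one of the following properties.

- *Small:* $\|d\|\le\frac12$.
- *Aligned:* $d$ is standard for burst $j$ along some $u$ with $\angle(u,e)\le\pi/2$. Moreover, the guide direction that $g'$ assigns to the normal $e$ is obtained by turning $u$ toward $e$ through the angle $\alpha=\max\{0,\angle(u,e)-\varepsilon\}$.

Statement $\mathbf E_0$ refers to the initial stage, with $F'=\eta_0$. It holds because each $z\in\eta_0$ lies in a disk $z_*+\rho B\subseteq\eta_0$, and the offset $d(a)=z_*-z+a$ is small.

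**Lemma 5.** *$\mathbf S_j$ implies $\mathbf E_j$.*

*Proof:* Exclude the outer unit normals of the two half-planes reported at the ends of $\Gamma$. Let $e$ be any other unit vector. Let $z$ maximize $\langle e,\cdot\rangle$ on $F'$, and let $\xi$ be a burst path ending at $z$.

First suppose that $\xi_0$ is at distance at least $4$ from $\partial K$. With $o$ the center of the disk in part 2 of Lemma 3, put
$$x^a_i=(1-\varepsilon)\xi_i+\varepsilon\,(o+a/\varepsilon).$$
Since $o+a/\varepsilon\in P'$, this is a convex combination of burst paths, and so is a burst path. The difference $x_i^a-a$ is independent of $a$, and $|x^a_i-\xi_i|\le3\tau\varepsilon+\rho\le\frac12$. By part 2 of $\mathbf S_j$ these paths continue a family, and they end with a small offset.

Now suppose that $\xi_0$ is within $4$ of $\partial K$, and let $X$ be a nearest boundary point. Let $i$ be the time of the cut at the end of $\Gamma$ nearer to $X$, and let $\nu$ be the outer unit normal of $H_i$. By Lemma 3 the burst is outer, and $\xi$ satisfies all the other half-plane constraints strictly. By convexity, $\xi$ still maximizes $\langle e,\xi_{30}\rangle$ when those constraints are dropped. Consequently $\xi_i$ maximizes $\langle e,\cdot\rangle$ on $(K+iB)\cap H_i$.

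Since $e\ne\nu$, the point $\xi_i$ lies on the boundary of $K+iB$. This forces $\xi_0=X$ and $\xi_i=X^i$. As $X^i\in H_i$, Lemma 2 gives $X\in\Gamma$. There are two possibilities.

- If $X$ is not the cut point, then $X^i$ is interior to $H_i$, so $e=e(X)$.
- If $X$ is the cut point, then $e$ is a nonnegative combination of $e(X)$ and $\nu$. Here $\nu=u(X)^\perp$ at the counterclockwise end of $\Gamma$, and $\nu=-u(X)^\perp$ at the clockwise end.

In both cases, (4) shows that $u=u(X)$ has the angle properties required of an aligned offset.

Take a standard offset $d$ along $u$, choosing its sign so that $b(a)\langle u^\perp,\nu\rangle\le0$ for all $a$. Translate the whole path $\xi$ by $d(a)$. Its speed is unchanged, and it stays in the half-planes other than $H_i$ because $\|d\|\le3$. By Lemma 2, the point $X^i-(\lambda_j-\langle a,u\rangle)u$ lies in $H_i$, and adding $b(a)u^\perp$ keeps it there. By part 1 of $\mathbf S_j$ the translated paths continue a family, and they end at $z+d$. ∎

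**Lemma 6.** *$\mathbf E_j$ implies $\mathbf S_{j+1}$.*

*Proof:* Put $K'=F'+\tau B$. A boundary point of $K'$ with normal $e$ has the form $z+\tau e$, where $z$ maximizes $\langle e,\cdot\rangle$ on $F'$. Suppose first that $e$ is not excluded, and take $d$ from $\mathbf E_j$. Let $u'$ be the new guide direction for $e$, and let $d'$ be any standard offset for burst $j+1$ along $u'$.

Fix $a$, and abbreviate $d(a)$ and $d'(a)$ to $d$ and $d'$. A path can travel from $z+d$ to $z+\tau e+d'$ during the silence exactly when
$$\langle e,d-d'\rangle\ge\frac{|d-d'|^2}{2\tau}.\tag{6}$$

If the offset from $\mathbf E_j$ is small, the left side is at least $-\frac12+(1-\rho)\cos\varepsilon-2\rho\ge0.4$. The right side is at most $8/\tau$, so (6) holds.

Suppose instead that it is aligned. Write
$$\chi=\chi_j,\qquad s=\lambda_j-\langle a,u\rangle,\qquad s'=\lambda_{j+1}-\langle a,u'\rangle,\qquad\beta=\angle(u',e).$$
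Then $\frac12\le s\le\frac52$ and $|s'-s-\chi\varepsilon^2|\le\rho\alpha$. The sideways terms $b,b'$ in (5) satisfy $|b|,|b'|\le2\chi\rho$. Also $\beta\le\varepsilon$, with equality if $\alpha>0$, and $\angle(u,e)=\beta+\alpha\le\pi/2$. Using $\sin t\ge2t/\pi$ on $[0,\pi/2]$, we get
$$\cos\beta-\cos(\beta+\alpha)=2\sin(\beta+\tfrac\alpha2)\sin\tfrac\alpha2\ge\frac{\alpha(\varepsilon+\alpha)}5 .$$
Since $\rho\le\varepsilon/30$, it follows that
$$\begin{aligned}\langle e,d-d'\rangle&=s\big(\cos\beta-\cos(\beta+\alpha)\big)+(s'-s)\cos\beta+b\langle e,u^\perp\rangle-b'\langle e,u'^\perp\rangle\\&\ge\frac{\alpha(\varepsilon+\alpha)}{10}+\frac{\chi\varepsilon^2}2-\rho\alpha-2\chi\rho(\varepsilon+\alpha)-2\chi\rho\varepsilon\\&\ge\frac{\alpha^2}{10}+\frac{\chi\varepsilon^2}3 .\end{aligned}$$
On the other hand,
$$|d-d'|\le s\alpha+|s'-s|+|b|+|b'|\le3\alpha+\chi\varepsilon .$$
So the right side of (6) is at most $(9\alpha^2+\chi\varepsilon^2)/\tau$, and (6) holds again.

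The boundary points with an excluded normal form a segment, possibly a single point, whose ends are limits of boundary points already treated. For a fixed sign, the standard offset depends continuously on the normal. Compactness and convexity of the attained set therefore complete part 1 of $\mathbf S_{j+1}$.

For part 2, note that $F'$ is the closed convex hull of the points $z$ covered by $\mathbf E_j$. So every $y\in F'$ has an attained map $y+d$ with $\|d\|\le3$. A point of $K'$ at distance at least $4$ from $\partial K'$ is within $\tau-4$ of some $y\in F'$. Reaching it with an offset of norm at most $\frac12$ requires a journey of length at most $\tau-4+3+\frac12<\tau$. ∎

### E. The greatest tracking precision compatible with hindsight privacy

**Theorem 3.** *(The past can be protected) There is an absolute constant $C$ with the following property. Let $n=2$ and $m\ge1$, and let $\eta_0$ be a compact convex union of disks of diameter $r_p$. If*
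$$r_t\ge C\left(\delta+\sqrt m\,r_p+\operatorname{diam}\eta_0\right),$$
*then some quadrant-sensor strategy satisfies both TTC and $\mathrm{HPC}_m$.*

*Proof:* Use the strategy of Section V-B. Its I-states lie in disks of diameter $3\tau h$, so by (3) TTC holds with $C=450\tau^2$.

Take any history and any stages $k_1,\dots,k_m$ in it. Extend the history to the end of a later round; a path consistent with the extension is also consistent with the original history. For each $k_i$, mark the burst that contains it, or else the bursts adjacent to the silence that contains it. At most $2m$ bursts are marked.

Starting from $\mathbf E_0$, Lemmas 5 and 6 give a family for the whole extended history. For this family, $x^a-a$ is independent of $a$ at the initial stage and in all marked bursts. Because motion during a silence is uniform, the same holds at each $k_i$. This is condition (1). ∎

**Corollary 1.** *(Square-root law) In the plane, let $\eta_0$ be a disk of diameter $r_p$. Let $r_t^\star(m)$ be the infimum of the $r_t$ for which a quadrant-sensor strategy satisfies TTC and $\mathrm{HPC}_m$. Then, for all $m$, $r_p$ and $\delta$,*
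$$\max\left\{\frac\delta2,\ \frac{\sqrt m\,r_p}8\right\}\le r_t^\star(m)\le2C\left(\delta+\sqrt m\,r_p\right).$$

*Proof:* The first prior contains a disk of diameter $\delta$. Some quadrant holds at least a quarter of that disk's area, so $r_t\ge\delta/2$. The other bounds follow from Theorems 2 and 3. ∎

The strategy uses only half-plane readings, whereas Theorem 2 allows any finite number of convex cells. So when $\delta\le\sqrt m\,r_p$, no convex sensor improves on a single movable line by more than an absolute factor.

## VI. CONCLUSION AND FUTURE WORK

On the line, protecting the panda's present position protects its past as well. In the plane these are different tasks. A suitable strategy keeps every individual past position private forever, with a tracking bound of order $\delta+r_p$. Protecting all summaries of $m$ positions raises the optimal order to $\delta+\sqrt m\,r_p$. The difference arises because, from two dimensions onward, a panda running at full speed has a continuum of headings that the tracker must eventually tell apart.

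Some questions remain open. The sharp lower bound uses means with matrix weights. For the plain mean alone, our results place the exponent of $m$ between $1/3$ and $1/2$ without determining it. We have not constructed a matching strategy in three or more dimensions. Finally, our constant $C$ is far too large for practical use, and the strategy assumes that the sensor can be repositioned freely. A strategy with moderate constants for a robot of bounded speed would be valuable.
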